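# How Much Target Data Does Kernel Regression Need? Exact Minimax Rates under Covariate Shift and Monotone Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax risk of kernel regression from $n$ labeled source points and $m$ unlabeled target points, when the density ratio is bounded but otherwise unknown. There are three results. 1) We prove upper and lower bounds that match up to constants for every $m$, every source exponent $s\ge1$, and all capacity and embedding exponents. They give the exact order of the number of target points needed to recover the unshifted rate. 2) We show that the density ratio need not be estimated, even when it has only a second moment. 3) We show that the same minimax risk holds against an adversary who merely adds correctly labeled points. For $s>2$, such points can slow down every estimator by a polynomial factor.

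## 1 Introduction

The learning curve of kernel regression is well understood when training and test inputs have the same law. With source exponent $s$ and capacity exponent $\gamma$, the optimal risk is $n^{-s/(s+\gamma)}$ [1, 2, 3]. Under **covariate shift**, the labeled inputs come from a source law $P$, while the risk and the regularity assumptions refer to a target law $Q$. The learner usually knows $Q$ only through $m$ unlabeled points.

**Unlabeled sample size.** Importance weighting recovers the unshifted rate when $dQ/dP$ is known and bounded. Several papers estimate this ratio and give values of $m$ that suffice [4, 5, 6]. To our knowledge, no matching lower bound is available.

> *Q1: How many unlabeled target points are necessary and sufficient?*

**Regularity of the density ratio.** Those results assume that the ratio, or a transform of it, satisfies a source condition of its own. This assumption has no counterpart in the regression problem.

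> *Q2: Does the density ratio have to be estimated at all?*

**Extra labeled data.** If $dQ/dP$ is bounded, then $P$ is a mixture of $Q$ and another law. The learner therefore holds a sample from $Q$, mixed with other correctly labeled points.

> *Q3: Can correctly labeled extra points make learning harder for every estimator?*

Our starting point is an argument of Cheng, Lucchi, Kratsios and Belius [7], which builds on [8]. To bound the bias under a weak ridge, they compare the resolvent in the Loewner order with a strongly regularized one. The comparison is one-sided, and it exploits smoothness up to $s=2$. Covariate shift, which they do not consider, supplies exactly such one-sided information. We show that the limit $s=2$ then binds all estimators, and we compute how fast target data lift it.

**Contributions.**

1. **Minimax risk:** we determine it for all $n$ and $m$, with no logarithmic gap (Theorem 3.1).
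2. **Critical sample size:** we find its order, which has phase transitions at two values of $s$ (Corollary 3.2).
3. **No ratio estimation:** one-sided balancing weights attain the critical sample size under a second moment condition alone (Theorem 3.3).
4. **Monotone adversaries:** we determine the minimax risk when correctly labeled points are added adversarially (Theorem 3.1).

## 2 Setting

### 2.1 Notations

We identify an input with its feature vector $x$ in the unit ball of $\mathcal H=\ell^2$. This covers all kernels with $K(x,x)\le1$ and a separable reproducing kernel Hilbert space. The labels are

$$y_i=f^*(x_i)+\epsilon_i,\qquad f^*(x)=\langle x,\theta^*\rangle,$$

where the $\epsilon_i\sim N(0,\sigma^2)$ are independent of each other and of all inputs, and $\sigma>0$.

The learner also receives an independent sample $\tilde x_1,\dots,\tilde x_m$ from $Q$, with $m\ge0$. Put

$$\Sigma=\mathbb E_Q[xx^\top],\qquad \hat\Sigma=\frac1m\sum_{j}\tilde x_j\tilde x_j^\top,\qquad W_t=(\Sigma+tI)^{-1/2},\qquad \mathcal N(t)=\operatorname{tr}(\Sigma W_t^2).$$

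The minimax risk is

$$\mathfrak M=\inf_{\hat f}\ \sup\ \mathbb E\|\hat f-f^*\|_{L^2(Q)}^2 .$$

The infimum is over all estimators, and the supremum is over all instances satisfying the stated assumptions. Constants in $\lesssim$ and $\asymp$ depend only on $\sigma$ and on the exponents $s,\gamma,\alpha$ below. We set $1/0=\infty$.

### 2.2 Assumptions and settings

Fix $s\ge1$ and $0<\gamma\le\alpha\le1$. Three standard assumptions hold throughout.

**Assumption (SC) (Source condition).** $\theta^*=\Sigma^{(s-1)/2}g$ with $\|g\|\le1$.

**Assumption (CC) (Capacity condition).** $\mathcal N(t)\le t^{-\gamma}$ for all $t>0$.

**Assumption (EC) (Embedding condition [9]).** $\|\Sigma^{(\alpha-1)/2}x\|\le1$ for $Q$-almost every $x$.

Eigenvalues of order $k^{-1-a}$ correspond to $\gamma=1/(1+a)$. Assumption (EC) is automatic for $\alpha=1$. Since $\lambda^{1-\alpha}t^\alpha\le\lambda+t$, the assumptions give

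$$\|W_tx\|^2\le t^{-\alpha}\quad Q\text{-a.s.},\qquad \mathbb E_Q\|W_tx\|^2\le t^{-\gamma}.\tag{1}$$

In particular, (CC) follows from (EC) when $\gamma=\alpha$.

The labeled inputs follow one of three models. Write $\varrho=dQ/dP$, and let $2\le B\le n$.

**Assumption (BS) (Bounded shift).** The $n$ inputs are i.i.d. from $P$, and $\varrho\le B$. Put $\bar n=n/B$.

**Assumption (CS) (Chi-square shift).** The $n$ inputs are i.i.d. from $P$, and $\mathbb E_P\varrho^2\le B$. Put $\bar n=n/B$.

**Assumption (MA) (Monotone adversary).** First, $n$ inputs are drawn i.i.d. from $Q$. An adversary who sees them, and knows $Q$ and $\theta^*$, adds finitely many further inputs. All inputs are then labeled as above and shuffled. The learner knows $n$. Put $\bar n=n$.

We assume nothing about the smoothness of $\varrho$ or the spectrum under $P$.

### 2.3 The estimator

Let $q=\max\{1,\lceil s/2\rceil-1\}$. Given $\tau>0$, $\mu\in[\tau,\infty]$ and weights $w_i\ge0$, define

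$$\hat\theta=\arg\min_\theta\ \frac1n\sum_iw_i\big(y_i-\langle x_i,\theta\rangle\big)^2+\tau\langle\theta,A\theta\rangle,\qquad A=(I+\hat\Sigma/\mu)^{-q}.\tag{2}$$

Here $\mu=\infty$ means $A=I$. The prediction $\hat f(x)$ is $\langle x,\hat\theta\rangle$ clipped to $[-1,1]$.

This is kernel ridge regression (KRR) with the kernel $x^\top A^{-1}x'$. For $s\le4$, that kernel is

$$K(x,x')+\frac1{m\mu}\sum_jK(x,\tilde x_j)K(\tilde x_j,x').$$

## 3 Main result

### 3.1 Overview

For $s>2$, put

$$\nu=\min\Big\{1,\frac{s-2}{\alpha}\Big\},\qquad \omega=\alpha(1-\nu)+\gamma\nu\in[\gamma,\alpha].$$

**Theorem 3.1 (Minimax risk).** *Assume (BS) or (MA). If $s\le2$, then $\mathfrak M\asymp\bar n^{-s/(s+\gamma)}$ for every $m\ge0$. If $s>2$, then for every $m\ge0$,*

$$\mathfrak M\asymp\bar n^{-\frac s{s+\gamma}}+\frac1{\bar n}\min\left\{\bar n^{\frac\gamma{2+\gamma}},\ \Big(\frac{\bar n}{m^\nu}\Big)^{\frac\gamma{2+\gamma(1-\nu)}},\ \Big(\frac{\bar n}m\Big)^{\frac\gamma{2+\gamma-\omega}}\right\}.\tag{3}$$

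*The estimator (2) attains these rates with equal weights. The lower bound under (BS) holds even if $P$ is known. The lower bound under (MA) uses at most $n$ added points.*

**Corollary 3.2 (Critical sample size).** *In the setting of Theorem 3.1, let $s>2$ and $\bar n\to\infty$. Then $\mathfrak M=O(\bar n^{-s/(s+\gamma)})$ if and only if $m=\Omega(m_*)$, where*

$$m_*=\bar n^{(s-2+\omega)/(s+\gamma)}.$$

| Source exponent | Risk for $m=0$ | Risk for $m\ge m_*$ | Critical size $m_*$ |
|---|---|---|---|
| $1\le s\le2$ | $\bar n^{-s/(s+\gamma)}$ | $\bar n^{-s/(s+\gamma)}$ | $0$ |
| $2<s\le2+\alpha$ | $\bar n^{-2/(2+\gamma)}$ | $\bar n^{-s/(s+\gamma)}$ | $\bar n^{(\alpha+\gamma(s-2)/\alpha)/(s+\gamma)}$ |
| $s\ge2+\alpha$ | $\bar n^{-2/(2+\gamma)}$ | $\bar n^{-s/(s+\gamma)}$ | $\bar n^{(s-2+\gamma)/(s+\gamma)}$ |

*Table 1: Minimax risk and critical number of target points under (BS) or (MA). All entries are sharp up to constants.*

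For unbounded ratios, we choose the weights by a convex program on the span of the inputs. With $S_w=\frac1n\sum_iw_ix_ix_i^\top$, it reads

$$\min_{w\ge0}\ \sum_iw_i^2\,x_i^\top(\hat\Sigma+\tau I)^{-1}x_i\quad\text{subject to}\quad 2\hat\Sigma\preceq S_w+\frac{\tau}{10q}I.\tag{4}$$

We set $w_i=0$ when $x_i=0$, and we output $\hat f=0$ if (4) is infeasible.

**Theorem 3.3 (Unbounded ratios).** *Assume (CS), with $s>1$ and $\gamma=\alpha$. Suppose that*

$$m\ge\begin{cases}\bar n^{\alpha/(s+\alpha)}\log^2\bar n,&s\le2,\\ \bar n^{(s-2+\alpha)/(s+\alpha)},&s>2.\end{cases}$$

*Then (2) with the weights (4) attains the minimax rate $\bar n^{-s/(s+\alpha)}$. For $s>2$, no estimator attains this rate with $m$ of smaller order.*

### 3.2 Detailed discussion

**The value of target data.** Let $s>2$. By (3), the first $\bar n^{\gamma/(2+\gamma)}$ target points do not change the order of the risk. The risk then falls polynomially until $m$ reaches $m_*$. For example, take $s=4$ and $\gamma=1/2$. The risk stays at $\bar n^{-4/5}$ up to $m=\bar n^{1/5}$, and it reaches $\bar n^{-8/9}$ at $m=\bar n^{5/9}$.

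Poor overlap is not the cause. For $B=2$, our hard instances satisfy $1/2\le\varrho\le3/2$. The difficulty is that a small change in $Q$ rotates the leading eigenvectors of $\Sigma$, which define the source condition.

> *Q1: How many unlabeled target points are necessary and sufficient?*
>
> **Under bounded shift, none for $s\le2$ and order $m_*=o(\bar n)$ for $s>2$.**

**The role of the eigenfunctions.** Without shift, the optimal rate for $s\ge1$ does not depend on $\alpha$. Here it can. For $s=5/2$ and $\gamma=1/2$, the critical size is $\bar n^{1/3}$ if $\alpha=1/2$ and $\bar n^{5/12}$ if $\alpha=1$.

**Comparison with ratio estimation.** Take $\alpha=\gamma=1$ and write $r=(s-1)/2$. Liu, Fan, Shi and Guo [6] attain the optimal rate using a smoothness condition on the ratio and a moment of order greater than two. The exponent of their sufficient unlabeled sample size approaches $\max\{r,1\}/(r+1)$ as that smoothness and that order tend to infinity.

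Theorem 3.3 gives the exponent $\max\{r,\tfrac12\}/(r+1)$, up to a logarithmic factor when $r\le1/2$. It uses two moments and no smoothness, and it is optimal for $r>1/2$.

> *Q2: Does the density ratio have to be estimated at all?*
>
> **No. The weighted source covariance only has to dominate the target covariance up to the ridge.**

**Extra labeled data.** Under (MA) with $m=0$, the original $n$ points alone would allow the rate $n^{-s/(s+\gamma)}$. After the additions, the best possible rate is $n^{-\tilde s/(\tilde s+\gamma)}$ with $\tilde s=\min\{s,2\}$, and ordinary KRR attains it.

> *Q3: Can correctly labeled extra points make learning harder for every estimator?*
>
> **Yes, by a polynomial factor, and this happens exactly when $s>2$.**

## 4 Proof sketch

Put $\Delta(\tau)=1$ for $s\le2$. For $s>2$, put

$$\Delta(\tau)=\min\Big\{1,\ \Big(\frac{\tau^{-\gamma}}m\Big)^\nu,\ \frac{\tau^{-\omega}}m\Big\}.$$

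The three terms are the smallest for $m\le\tau^{-\gamma}$, for $\tau^{-\gamma}\le m\le\tau^{-\alpha}$, and for $m\ge\tau^{-\alpha}$, respectively. Let

$$\Psi(\tau)=\max\{\tau^s,\tau^2\Delta(\tau)\}.$$

This function is continuous and increasing on $(0,1]$, with $\Psi(\tau)\le\tau$ and $\Psi(1)=1$. Hence there is a unique $\tau_*\in(0,1]$ with

$$\Psi(\tau_*)=\tau_*^{-\gamma}/\bar n.\tag{5}$$

A power $\tau^b/M$ meets $\tau^{-\gamma}/\bar n$ at height $\bar n^{-1}(\bar n/M)^{\gamma/(b+\gamma)}$. Taking maxima and minima of these heights shows that Theorem 3.1 is the statement $\mathfrak M\asymp\Psi(\tau_*)$. We prove it in four steps.

1. A Loewner comparison bounds the risk using only one-sided information about the labeled inputs (Appendix A).
2. The penalty $A$ is small on the head of the target spectrum. This reduces the bias to $\Psi(\tau)$ (Appendix B).
3. When $m\le\tau^{-\alpha}$, the ridge $\tau$ is weak for the unlabeled sample, so $\hat\Sigma$ need not concentrate at that level. We then use $\hat\Sigma$ only at a stronger level $\mu$ (Appendix B).
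4. For the lower bound, we hide signs in the top eigenvector of $\Sigma$ by tilting a subpopulation of $Q$. Optimizing its mass produces the three terms of $\Delta$ (Appendix C).

**Master inequalities.** Suppose that $w$ and $A$ depend only on the inputs. Given the inputs, write $\mathbb E\|\Sigma^{1/2}(\hat\theta-\theta^*)\|^2=\mathcal B+\mathcal V$ for the bias-variance decomposition.

**Proposition 4.1.** *Suppose that*

$$\text{(D)}\quad\Sigma\preceq S_w+\frac\tau{8q}I,\qquad\qquad\text{(P)}\quad\tau I\preceq3q\Sigma+2\tau A.$$

*Then*

$$\mathcal B\le64q^2\tau^2\|W_\tau A\theta^*\|^2,\qquad \mathcal V\le\frac{64q^2\sigma^2}{n}\min\Big\{\|w\|_\infty\,\mathcal N(\tau),\ \frac1n\sum_iw_i^2\|W_\tau x_i\|^2\Big\}.$$

The bias bound does not involve the labeled inputs, and (D) survives the addition of any further inputs.

## 5 Related work

1. Optimal rates without shift are due to [1, 2, 3]. The saturation of KRR at $s=2$ was proved in [10]. In that setting, other spectral algorithms avoid it.
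2. The resolvent comparison comes from [7, 8]. Separating an algebraic bound from concentration, and the head of the spectrum from its tail, follows [7, 11].
3. Ma, Pathak and Wainwright [12] treat $s=1$. They show that unweighted KRR is optimal under (BS), also using domination of covariances. Under (CS), they weight by a truncation of the known ratio. The range $s\le2$ of Theorem 3.1 is a routine extension of their result, and our contribution there is the range $s>2$. Wang [13] uses target data to tune KRR for $s=1$.
4. Importance weighting with a known ratio is analyzed under source conditions in [14, 15]. Estimated ratios are analyzed in [4, 5, 6], which are the works closest to ours. Our lower bound allows rough ratios, so it does not exclude smaller sample sizes under their smoothness assumptions.
5. Deforming a kernel with unlabeled data appears in [16], and regression on empirical eigenfunctions appears in [17]. Program (4) is a one-sided relative of kernel mean matching [18] and discrepancy minimization [19].
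6. Assumption (MA) is a regression version of the model of Larsen, Pabbaraju and Shetty [20]. They show that monotone additions make known optimal binary classifiers suboptimal.

## 6 An example

Our general lower bound uses specially built features. The obstruction also occurs for the kernel $K(x,x')=\min\{x,x'\}$ on $[0,1]$, which is the test case in [7].

**Proposition 6.1.** *For this kernel, let $P$ be uniform, $s\ge1$ and $m\le n$. Every estimator has worst-case risk at least a constant times*

$$\min\{n^{-4/5},\ n^{-3/4}m^{-1/4}\}$$

*over instances satisfying (SC) and $1/2\le\varrho\le3/2$.*

For $s\ge3$ and $\gamma=1/2$, this is the second summand of (3). The proof is in Appendix E.

## 7 Conclusion

We have determined the minimax value of unlabeled target data for kernel regression, under bounded covariate shift and under monotone additions. In both settings, it is optimal to use those data to modify the penalty and to leave the labeled points equally weighted.

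**Future potential work.** Our tuning uses $s,\gamma,\alpha$ and $B$, and we have not addressed adaptation to them. Under (CS), we identify the critical sample size for $s>2$ and $\gamma=\alpha$, but not the whole dependence on $m$. Under (MA), the dependence on a sublinear budget of added points remains open.

# Appendix

- Appendix A proves the Master inequalities.
- Appendix B proves the upper bounds.
- Appendix C proves the matching lower bound and Corollary 3.2.
- Appendix D contains the concentration results.
- Appendix E proves Proposition 6.1.

## A Master inequalities

*Proof of Proposition 4.1.* Let $H=S_w+\tau A$. By (P) and then (D),

$$\Sigma+\tau I\preceq4q\Sigma+2\tau A\preceq4qH+\tfrac\tau2I.$$

Thus $H\succeq(\Sigma+\tau I)/(8q)$. Inversion reverses the Loewner order, so $H^{-1}\preceq8qW_\tau^2$. For every vector $z$, it follows that

$$\|\Sigma^{1/2}H^{-1}z\|\le\|W_\tau^{-1}H^{-1}W_\tau^{-1}\|\,\|W_\tau z\|\le8q\|W_\tau z\|.\tag{6}$$

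The normal equations give

$$\hat\theta-\theta^*=-\tau H^{-1}A\theta^*+\frac1n\sum_iw_i\epsilon_iH^{-1}x_i.$$

Applying (6) to $z=A\theta^*$ bounds $\mathcal B$. The variance is

$$\mathcal V=\frac{\sigma^2}{n^2}\sum_iw_i^2\|\Sigma^{1/2}H^{-1}x_i\|^2,$$

so (6) also gives the second bound on $\mathcal V$. For the first, use $S_w\preceq H$:

$$\mathcal V\le\frac{\sigma^2\|w\|_\infty}n\operatorname{tr}(\Sigma H^{-1}S_wH^{-1})\le\frac{\sigma^2\|w\|_\infty}n\operatorname{tr}(\Sigma H^{-1})\le\frac{8q\sigma^2\|w\|_\infty}n\mathcal N(\tau).\qquad\blacksquare$$

## B Upper bounds

Since $|f^*|\le1$, clipping does not increase the error, and it bounds the loss by $4$. All the upper bounds we claim are at least of order $\tau^s$. We may therefore assume that $\tau$ is below a small constant.

Put $\ell=\log^2(1/\tau)$ and $D=\Sigma-\hat\Sigma$. Call an event *typical* if its complement has probability $\lesssim\tau^s$. Such complements contribute $\lesssim\tau^s$ to the risk.

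We use two events:

$$\mathcal E_t=\Big\{\|W_tDW_t\|\le\tfrac12\Big\},\qquad \mathcal F_t=\Big\{\Sigma\preceq\frac2n\sum_{i=1}^n\bar\varrho(x_i)x_ix_i^\top+tI\Big\}.$$

Here $\bar\varrho=\varrho\,\mathbf 1\{\varrho\le T\}$, where $T\ge1$ satisfies $Q(\varrho>T)\le t^\alpha/4$. Note that $\mathcal E_t\subseteq\mathcal E_{t'}$ for $t\le t'$.

Let $\tau/(40q)\le t\le1$. By Lemma D.2, $\mathcal E_t$ is typical if $mt^\alpha\gtrsim\ell$, and $\mathcal F_t$ is typical if $nt^\alpha/T\gtrsim\ell$.

### B.1 Fluctuations of the unlabeled covariance

**Lemma B.1.** *Let $s>2$, $\mu>0$ and $t\in(0,1]$. Let $v=\phi(\Sigma)\theta^*$ with $0\le\phi(\lambda)\le(\lambda+\mu)^{-1}$. Then $\langle x,v\rangle^2\le\mu^{-\alpha(1-\nu)}$ for $Q$-almost every $x$, and*

$$\mathbb E\|W_tDv\|^2\le\frac1m\min\big\{t^{-\gamma}\mu^{-\alpha(1-\nu)},\ 4t^{-\omega}\big\}.$$

*Proof.* The eigenvalues $\lambda$ of $\Sigma$ are at most $1$, and $s\ge2+\alpha\nu$. By (EC) and (SC),

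$$\langle x,v\rangle^2\le\|\Sigma^{(1-\alpha)/2}v\|^2\le\sup_\lambda\frac{\lambda^{s-\alpha}}{(\lambda+\mu)^2}\le\sup_\lambda(\lambda+\mu)^{-\alpha(1-\nu)}.\tag{7}$$

This proves the first claim. By independence,

$$\mathbb E\|W_tDv\|^2\le\frac1m\mathbb E_Q\big[\|W_tx\|^2\langle x,v\rangle^2\big].\tag{8}$$

The first term of the minimum follows from (1).

For the second, define $z$ by $z^\alpha=t^{\alpha-\gamma}$. Split $v=v_++v_-$ according to whether $\lambda>z$ or $\lambda\le z$. The computation (7) gives $\langle x,v_+\rangle^2\le z^{-\alpha(1-\nu)}$. Also $\mathbb E_Q\langle x,v_-\rangle^2\le z^{s-2}\le z^{\alpha\nu}$. By (1), the expectation on the right of (8) is at most

$$2t^{-\gamma}z^{-\alpha(1-\nu)}+2t^{-\alpha}z^{\alpha\nu}=4t^{-\omega}.\qquad\blacksquare$$

### B.2 Bias

**Proposition B.2.** *There are a deterministic $\mu\in[\tau,\infty]$, depending only on $\tau$, $m$ and the exponents, and a typical event $\mathcal G$ on which (P) holds, such that*

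$$\tau^2\,\mathbb E\big[\mathbf 1_{\mathcal G}\|W_\tau A\theta^*\|^2\big]\lesssim\Psi(\tau).$$

*Proof.* Write $\Delta=\Delta(\tau)$.

**Case 1: $s\le2$ or $m\le\tau^{-\gamma}$.** Take $\mu=\infty$, so that $A=I$ and (P) always holds. Then

$$\tau^2\|W_\tau\theta^*\|^2\le\sup_{\lambda\le1}\frac{\tau^2\lambda^{s-1}}{\lambda+\tau}\le\tau^{\min\{s,2\}}=\Psi(\tau).$$

**Preparation for the other cases.** Now $s>2$. We will choose $\mu\in[\tau,1]$ and $\mathcal G\subseteq\mathcal E_{\mu/q}$.

On this event, $\hat\Sigma\preceq\frac32\Sigma+\frac\mu{2q}I$. Since $(1+z)^{-q}\ge1-qz$ for $z\ge0$, we get $A\succeq\frac12I-\frac{3q}{2\mu}\Sigma$. This implies (P), because $\mu\ge\tau$.

Let $R=(I+\Sigma/\mu)^{-1}$ and $\hat R=(I+\hat\Sigma/\mu)^{-1}$. Then $\hat R-R=\hat RD(\Sigma+\mu I)^{-1}$, and telescoping gives

$$A\theta^*=R^q\theta^*+\sum_{j=0}^{q-1}\hat R^{q-j}Dv_j,\qquad v_j=R^j(\Sigma+\mu I)^{-1}\theta^*.$$

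Lemma B.1 applies to each $v_j$. Since $0<s-2\le2q$, we also have $\|W_\tau R^q\theta^*\|^2\le\mu^{s-2}$.

For $1\le i\le q$, write

$$\hat R^i=I-\hat\Sigma G_i,\qquad G_i=(\hat\Sigma+\mu I)^{-1}\sum_{l=0}^{i-1}\hat R^l.$$

On $\mathcal E_\mu$ we have $0\preceq G_i\preceq2qW_\mu^2$. Hence, for every vector $z$,

$$\|W_\tau\hat R^iz\|\le\|W_\tau z\|+2q\|W_\tau\hat\Sigma W_\mu\|\,\|W_\mu z\|.$$

It therefore suffices to prove, for each $v=v_j$, that

$$\mu^{s-2}\lesssim\tau^{s-2}+\Delta,\qquad\mathbb E\|W_\tau Dv\|^2\lesssim\Delta,\qquad\mathbb E\big[\mathbf 1_{\mathcal G}\|W_\tau\hat\Sigma W_\mu\|^2\|W_\mu Dv\|^2\big]\lesssim\Delta.\tag{9}$$

**Case 2: $\tau^{-\gamma}<m\le\tau^{-\alpha}$.** Define $\mu$ by $\mu^\alpha=\tau^{-\gamma}/m$. Then $\tau\le\mu\le1$ and $\Delta=\mu^{\alpha\nu}$. The event $\mathcal G=\mathcal E_{\mu/q}$ is typical, because $m\mu^\alpha=\tau^{-\gamma}\gtrsim\ell$.

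The first bound in (9) follows from $s-2\ge\alpha\nu$. Lemma B.1 gives the second:

$$\mathbb E\|W_\mu Dv\|^2\le\mathbb E\|W_\tau Dv\|^2\le\Delta.$$

For the third, use $\|W_\tau\hat\Sigma W_\mu\|\le1+\|W_\tau DW_\mu\|_{\rm HS}$, where HS denotes the Hilbert–Schmidt norm. Put

$$U_i=W_\tau(\Sigma-\tilde x_i\tilde x_i^\top)W_\mu,\qquad Z_i=W_\mu(\Sigma-\tilde x_i\tilde x_i^\top)v.$$

The pairs $(U_i,Z_i)$ are i.i.d. and centered. By (1) and Lemma B.1,

$$\mathbb E\|U_1\|_{\rm HS}^2\le\tau^{-\gamma}\mu^{-\alpha}=m,\qquad\mathbb E\|Z_1\|^2\le m\Delta,\qquad\|Z_1\|^2\le4\mu^{-2\alpha}\Delta\le4m^2\Delta.$$

Expand $\mathbb E\|\sum_iU_i\|_{\rm HS}^2\|\sum_iZ_i\|^2$ as a sum over four indices. A term vanishes unless its indices are all equal or form two pairs. The three pairings are bounded by Cauchy–Schwarz, which gives

$$\mathbb E\big[\|W_\tau DW_\mu\|_{\rm HS}^2\|W_\mu Dv\|^2\big]\le\frac{m\,\mathbb E\big[\|U_1\|_{\rm HS}^2\|Z_1\|^2\big]+3m^2\,\mathbb E\|U_1\|_{\rm HS}^2\,\mathbb E\|Z_1\|^2}{m^4}\le7\Delta.$$

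This proves (9).

**Case 3: $m>\tau^{-\alpha}$.** Here $\Delta=\tau^{-\omega}/m$. Put

$$\Lambda=\max\Big\{1,\frac\ell{m\tau^\alpha}\Big\}\le\ell,\qquad t=\tau\Lambda^{1/\alpha},\qquad\mu=\tau\Lambda^{1/(\alpha\omega)}.$$

For small $\tau$ we have $\tau\le t\le\mu\le1$. The event $\mathcal G=\mathcal E_{t/q}$ is typical, because $mt^\alpha\ge\ell$.

If $\Lambda=1$, the first bound in (9) is immediate. Otherwise $\Delta\ge\tau^{\alpha-\omega}/\ell$, while $\mu/\tau$ is at most a fixed power of $\ell$. The bound then follows from the strict inequality $\alpha-\omega=(\alpha-\gamma)\nu<s-2$.

The second bound is Lemma B.1. For the third, note that $\hat\Sigma\preceq\frac32(\Sigma+tI)$ on $\mathcal G$. Thus

$$\|W_\tau\hat\Sigma W_\mu\|^2\le\|W_\tau\hat\Sigma W_\tau\|\,\|W_\mu\hat\Sigma W_\mu\|\le\tfrac94\Lambda^{1/\alpha}.$$

Lemma B.1 gives $\mathbb E\|W_\mu Dv\|^2\le4\mu^{-\omega}/m=4\Lambda^{-1/\alpha}\Delta$. The product is at most $9\Delta$. $\blacksquare$

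### B.3 Upper bound in Theorem 3.1

Take $\tau=\tau_*$, and take $\mu$ from Proposition B.2. By (5) and $\Psi(\tau)\le\tau$,

$$\bar n\tau^\alpha\ge\bar n\tau\ge\tau^{-\gamma}\gtrsim\ell.$$

Under (BS), take $T=B$ and $w_i=2B$. The event $\mathcal F_{\tau/(8q)}$ is typical, and it implies (D).

Under (MA), apply the same event to the original inputs, with $P=Q$ and $T=1$. Give every point the weight $w_i=2$. The added points only increase $S_w$, so (D) holds again.

In both cases $\|w\|_\infty/n=2/\bar n$. Propositions 4.1 and B.2 bound the risk by a constant times $\Psi(\tau_*)+\tau_*^{-\gamma}/\bar n=2\Psi(\tau_*)$. $\blacksquare$

### B.4 Upper bound in Theorem 3.3

Take

$$\tau=\bar n^{-1/(s+\alpha)},\qquad t=\frac\tau{40q},\qquad T=4Bt^{-\alpha},$$

and take $\mu$ from Proposition B.2. Since $\mathbb E_Q\varrho=\mathbb E_P\varrho^2\le B$, Markov's inequality gives $Q(\varrho>T)\le t^\alpha/4$.

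We have $nt^\alpha/T\asymp\tau^{-(s-\alpha)}\gtrsim\ell$, because $s>1\ge\alpha$. The hypothesis on $m$ gives $mt^\alpha\gtrsim\ell$ and $\Psi(\tau)=\tau^s$. Hence $\mathcal E_t\cap\mathcal F_t$ is typical, and we work on this event.

The weights $w_i^\circ=6\bar\varrho(x_i)$ are feasible for (4), since

$$2\hat\Sigma\preceq3\Sigma+tI\preceq S_{w^\circ}+4tI.$$

Every feasible $w$ satisfies (D), since

$$\Sigma\preceq2\hat\Sigma+tI\preceq S_w+5tI.$$

Moreover, $\frac23W_\tau^2\preceq(\hat\Sigma+\tau I)^{-1}\preceq2W_\tau^2$. The minimizer $w$ of (4) therefore satisfies

$$\sum_iw_i^2\|W_\tau x_i\|^2\le3\sum_i(w_i^\circ)^2\|W_\tau x_i\|^2\le108\,\tau^{-\alpha}\sum_i\varrho(x_i)^2.$$

The last step uses that the pointwise bound in (1) holds $P$-almost surely on $\{\varrho>0\}$. The right side has expectation at most $108\,nB\tau^{-\alpha}$.

Propositions 4.1 and B.2 now bound the risk by a constant times $\tau^s+\tau^{-\alpha}/\bar n=2\bar n^{-s/(s+\alpha)}$. $\blacksquare$

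## C Matching lower bound

We use the following form of Assouad's lemma [21, Chapter 2]. Let data laws be indexed by $\xi\in\{\pm1\}^k$. Suppose that any two laws whose indices differ in one coordinate have Kullback–Leibler divergence at most $1/2$. Then, for uniform $\xi$, every estimator of $\xi$ gets at least $k/4$ coordinates wrong in expectation.

**Proposition C.1.** *Assume (BS) or (MA). For all $\tau\in(0,1]$ and $p\in[\tau^{\alpha-\gamma},1]$,*

$$\mathfrak M\gtrsim\min\Big\{\tau^s+\tau^2p^{(s-2)/\alpha}\min\Big(1,\frac{\tau^{-\gamma}}{mp}\Big),\ \frac{\tau^{-\gamma}}{\bar n}\Big\}.$$

*Proof.* **Step 1: the target laws.** Put

$$c_0=4^{-1/\gamma},\quad k=\lfloor\tau^{-\gamma}\rfloor,\quad\mu=c_0p^{1/\alpha},\quad t=\frac{c_0\tau}2,\quad\delta^2=\frac1{16}\min\Big\{1,\frac k{mp}\Big\}.$$

These choices give

$$t\le\mu/2,\qquad\max\{\mu^\alpha,kt^\alpha\}\le p/4,\qquad\max\{\mu^\gamma,kt^\gamma\}\le1/4.$$

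Let $e_0,\dots,e_k$ be orthonormal. All operators below act on their span. For $j=1,\dots,k$, define

$$x_{j,\pm}=\sqrt{\mu/p}\;e_0\pm\sqrt{kt/p}\;e_j.$$

These points lie in the unit ball. For $\xi\in\{\pm1\}^k$, let $Q_\xi$ give mass $\frac p{2k}(1\pm\delta\xi_j)$ to $x_{j,\pm}$ and mass $1-p$ to the origin.

Let $Q_0$ be the same law with $\delta=0$. Its covariance is $\Sigma_0=\operatorname{diag}(\mu,t,\dots,t)$. The covariance of $Q_\xi$ satisfies $\frac12\Sigma_0\preceq\Sigma_\xi\preceq\frac32\Sigma_0$.

Assumption (CC) holds, because for every $z>0$,

$$\mathcal N(z)\le z^{-\gamma}\operatorname{tr}\Sigma_\xi^\gamma\le\tfrac32(\mu^\gamma+kt^\gamma)z^{-\gamma}\le z^{-\gamma}.$$

The map $z\mapsto z^{\alpha-1}$ is operator decreasing. Hence (EC) holds as well:

$$x_{j,\pm}^\top\Sigma_\xi^{\alpha-1}x_{j,\pm}\le2\,x_{j,\pm}^\top\Sigma_0^{\alpha-1}x_{j,\pm}=\frac{2(\mu^\alpha+kt^\alpha)}p\le1.$$

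**Step 2: the regression functions.** Let $u_\xi=k^{-1/2}\sum_j\xi_je_j$. The span of $e_0$ and $u_\xi$ is invariant under $\Sigma_\xi$, which acts there as

$$\begin{pmatrix}\mu&\delta\sqrt{\mu t}\\ \delta\sqrt{\mu t}&t\end{pmatrix}.$$

The top eigenvalue $\lambda_+$ lies in $[\mu,\mu+t]$. Its eigenvector is $e_0+\eta u_\xi$, where $\eta=\delta\sqrt{\mu t}/(\lambda_+-t)$. The number $\eta$ does not depend on $\xi$, and $\delta\sqrt{t/\mu}\le\eta\le1$.

With $r=(s-1)/2$ and a parameter $\zeta\in(0,1]$, put

$$\theta_\xi=\frac\zeta3\Big[\mu^r(e_0+\eta u_\xi)+(t/2)^ru_\xi\Big].$$

Since $\Sigma_\xi\succeq\frac t2I$, we have $\|\Sigma_\xi^{-r}\theta_\xi\|\le(\sqrt2+1)/3\le1$. So (SC) holds.

Let $h=\frac13\big(\mu^r\eta+(t/2)^r\big)$ and $\kappa=\zeta h\sqrt{t/p}$. Then

$$\langle x_{j,\pm},\theta_\xi\rangle=b\pm\kappa\xi_j,$$

where $b$ does not depend on $\xi$. Choose $\zeta$ so that

$$p\kappa^2=\min\Big\{h^2t,\ \frac{k\sigma^2}{16\bar n}\Big\}.\tag{10}$$

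The lower bound on $\eta$ gives $h^2t\gtrsim t^s+t^2\mu^{s-2}\delta^2$. It therefore remains to show that $\mathfrak M\gtrsim p\kappa^2$.

**Step 3: the information in the data.** Change one coordinate of $\xi$. The unlabeled sample contributes a divergence of

$$\frac{mp}k\,\delta\log\frac{1+\delta}{1-\delta}\le\frac{4mp\delta^2}k\le\frac14.$$

Under (BS), let $P$ be the mixture of $Q_0$, with weight $2/B$, and the point mass at the origin. This law does not depend on $\xi$, and $dQ_\xi/dP\le B$. The labeled sample contributes

$$n\cdot\frac{2p}{Bk}\cdot\frac{(2\kappa)^2}{2\sigma^2}=\frac{4\bar np\kappa^2}{k\sigma^2}\le\frac14.$$

Under (MA), the adversary adds $x_{j,\mp}$ for every original point $x_{j,\pm}$. The shuffled data can then be generated from $n$ independent draws. Each draw is either the labeled origin or a labeled pair $(x_{j,+},x_{j,-})$. Pair $j$ has probability $p/k$ for every $\xi$. By data processing, the divergence is again at most $4\bar np\kappa^2/(k\sigma^2)\le1/4$.

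**Step 4: the loss.** Given $\hat f$, estimate $\xi_j$ by the sign of $\hat f(x_{j,+})-\hat f(x_{j,-})$, with ties broken arbitrarily. If this sign is wrong, the errors at the two points differ by at least $2\kappa$. Their squares then sum to at least $2\kappa^2$.

Each point has $Q_\xi$-mass at least $p/(4k)$, so each wrong sign costs at least $p\kappa^2/(2k)$. Assouad's lemma gives $\mathfrak M\ge p\kappa^2/8$. $\blacksquare$

*Lower bound in Theorem 3.1.* Take $\tau=\tau_*$ and choose $p$ as follows.

- If $s\le2$ or $s\ge2+\alpha$, take $p=1$.
- If $2<s<2+\alpha$, take the point of $[\tau^{\alpha-\gamma},1]$ nearest to $\tau^{-\gamma}/m$.

For $s>2$, these choices give $p^{(s-2)/\alpha}\min\{1,\tau^{-\gamma}/(mp)\}=\Delta(\tau)$. For $s\le2$, we have $\Psi(\tau)=\tau^s$. In all cases, Proposition C.1 and (5) yield $\mathfrak M\gtrsim\Psi(\tau_*)$. $\blacksquare$

*Proof of Corollary 3.2.* The unshifted rate holds exactly when the minimum in (3) is $O(\bar n^{\gamma/(s+\gamma)})$. The first term is never that small. The third is that small exactly when $m=\Omega(m_*)$.

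If $\nu=1$, the second term equals the third. If $\nu<1$, the second term requires $m=\Omega(\bar n^{(\alpha+\gamma)/(s+\gamma)})$. This is a stronger requirement, because $s-2+\omega=\alpha+\gamma\nu$. $\blacksquare$

*Lower bounds in Theorem 3.3.* Assumption (BS) implies (CS) with the same $B$. Apply Theorem 3.1 and Corollary 3.2 with $\gamma=\alpha$, so that $\omega=\alpha$. $\blacksquare$

## D Concentration

We use the intrinsic-dimension Bernstein inequality [22, Theorem 7.7.1]. Let $X_i$ be independent centered symmetric matrices with $\|X_i\|\le L$ and $\sum_i\mathbb EX_i^2\preceq V$. For $z\ge\|V\|^{1/2}+L/3$, its two-sided form is

$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge z\Big)\le\frac{8\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{z^2/2}{\|V\|+Lz/3}\Big).$$

**Lemma D.1.** *Let $u_1,\dots,u_N$ be i.i.d. in $\mathcal H$, with $\|u_1\|^2\le L$ for some $L\ge1$, and $M=\mathbb Eu_1u_1^\top\preceq I$. Then*

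$$\mathbb P\Big(\Big\|\frac1N\sum_iu_iu_i^\top-M\Big\|>\frac14\Big)\le8(1+\operatorname{tr}M)\,e^{-N/(67L)}.$$

*Proof.* The bound is trivial if $N<64L$. Otherwise, apply the inequality above with $X_i=u_iu_i^\top-M$, $z=N/4$ and $V=NL(M+e_1e_1^\top)$. Here $NL\le\|V\|\le2NL$. In infinite dimension, compress to the first $d$ coordinates and let $d\to\infty$. $\blacksquare$

**Lemma D.2.** *For $t\in(0,1]$,*

$$\mathbb P(\mathcal E_t^c)\le16t^{-\alpha}e^{-mt^\alpha/67},\qquad\mathbb P(\mathcal F_t^c)\le16t^{-\alpha}e^{-nt^\alpha/(67T)}.$$

*Proof.* For the first bound, apply Lemma D.1 to $u_j=W_t\tilde x_j$, with $L=t^{-\alpha}$.

For the second, apply it to $u_i=\sqrt{\bar\varrho(x_i)}\,W_tx_i$, with $L=Tt^{-\alpha}$. By (1), $\operatorname{tr}M\le t^{-\alpha}$ and

$$\|W_t\Sigma W_t-M\|\le t^{-\alpha}Q(\varrho>T)\le\tfrac14.$$

With the stated probability, therefore,

$$\frac1n\sum_i\bar\varrho(x_i)x_ix_i^\top\succeq\Sigma-\tfrac12(\Sigma+tI).$$

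This is the event $\mathcal F_t$. $\blacksquare$

## E The example in detail

*Proof of Proposition 6.1.* For this kernel, $\|f\|_{\mathcal H}=\|f'\|_{L^2}$. If $Q$ has density $\varrho$, then $\Sigma f$ is the solution $u$ of $-u''=\varrho f$ with $u(0)=u'(1)=0$.

Put

$$k=\big\lfloor\min\{n^{1/5},(n/m)^{1/4}\}\big\rfloor\ge1,\qquad h=\frac1{2k},\qquad\delta^2=\frac{ck^5}n\le c,$$

where $c>0$ is a small constant. Fix a nonzero smooth function $\varphi$ with compact support in $(0,1)$. For $\xi\in\{\pm1\}^k$, define

$$f_\xi(x)=\sin\frac{\pi x}2+\delta h^2\sum_{j=1}^k\xi_j\,\varphi\Big(\frac{x-1/2}h-(j-1)\Big),\qquad g_\xi=-\frac4{\pi^2}\frac{f_\xi''}{f_\xi}.$$

Then $g_\xi=1$ on $(0,1/2]$. On the $j$-th cell of length $h$ in $[1/2,1]$, the function $g_\xi$ depends only on $\xi_j$ and equals $1+O(\delta)$.

Let $Z_\xi=\int_0^1g_\xi$ and $\varrho_\xi=g_\xi/Z_\xi$. For small $c$, this density lies in $[1/2,3/2]$. Since $f_\xi(0)=f_\xi'(1)=0$, we have

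$$\Sigma_\xi f_\xi=\frac4{\pi^2Z_\xi}f_\xi.$$

So $f_\xi$ is an eigenfunction with eigenvalue of order one and bounded $\mathcal H$-norm. Hence $c_sf_\xi$ satisfies (SC) for a constant $c_s>0$ depending only on $s$.

If $\xi$ and $\xi'$ differ in one coordinate, then $|Z_\xi-Z_{\xi'}|\lesssim\delta h$ and $\|\varrho_\xi-\varrho_{\xi'}\|_{L^2}^2\lesssim\delta^2h$. The divergence between the two data laws is therefore at most a constant times

$$m\delta^2h+n\delta^2h^5\le c.$$

This is at most $1/2$ for small $c$.

Given $\hat f$, estimate $\xi_j$ by the candidate nearer to $\hat f$ in $L^2$ on cell $j$. Each wrong sign costs at least a constant times $\delta^2h^5$. Assouad's lemma gives a risk of at least a constant times $k\delta^2h^5\asymp k/n$, which is the claimed bound. $\blacksquare$
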